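# The Eigenvalue Gap Needed to Learn a Gaussian Subspace Privately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal and Steinke showed that the top-$k$ eigenspace of a Gaussian in $\mathbb R^d$ can be learned under $(\varepsilon,\delta)$-differential privacy with a sample size $n$ independent of $d$, provided that the ratio $\gamma=\sqrt{\lambda_{k+1}/\lambda_k}$ is small. We determine how small it has to be.

Suppose that the target error $\alpha$ is small, $\varepsilon\le1$, $\delta\le n^{-3}$, and $C(k+\log(1/\delta)/\varepsilon)\le n\le d$. Then the largest admissible ratio is $\Theta(\varepsilon n\alpha/(d\sqrt k))$, with no factor of $\log(1/\delta)$. The matching algorithm takes exponential time and does not need to know $\gamma$. For $k=1$ we also find the leading constant: the threshold is $(1\pm\eta)\,\varepsilon n\alpha/(\pi d)$ once $\alpha,\varepsilon,1/C$ are small in terms of $\eta$ and $d$ is sufficiently large in terms of the other parameters.

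## 1 Introduction

Private estimation in $\mathbb R^d$ usually needs a number of samples that grows with $d$. Singhal and Steinke [SS21] found an exception. Points in general position inside a $k$-dimensional subspace reveal that subspace privately after $O(k+\log(1/\delta)/\varepsilon)$ samples.

They also treat an approximate case, in which the data come from $\mathcal N(0,\Sigma)$ with $\lambda_{k+1}(\Sigma)\le\gamma^2\lambda_k(\Sigma)$ for a known $\gamma$. The goal is to estimate the projection $\Pi$ onto the top $k$ eigenvectors within $\alpha$ in operator norm. Their theorem requires at least

$$n\gtrsim\frac{k\log(1/\delta)}{\varepsilon}\qquad\text{and}\qquad\gamma\lesssim\frac{\alpha}{dk}\sqrt{\frac{\varepsilon n}{\log(1/\delta)}}.\tag{1}$$

The whole cost of the ambient dimension now lies in the condition on $\gamma$. We ask:

> Exactly how much noise can a private subspace learner tolerate?

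Call an algorithm an *$(\alpha,\gamma,p)$-learner* if, for every $\Sigma$ with $\lambda_k>0$ and $\lambda_{k+1}\le\gamma^2\lambda_k$, it maps $n$ samples from $\mathcal N(0,\Sigma)$ to a rank-$k$ projection $\hat\Pi$ with $\Pr[\|\hat\Pi-\Pi\|\le\alpha]\ge p$. As in [SS21], privacy must hold for all inputs, with respect to replacing one point arbitrarily.

### 1.1 Our Contributions: A Lower Bound with an Explicit Constant

For $g\sim\mathcal N(0,I_k)$, put $c_k=\sqrt{2\pi k}/\mathbb E\|g\|$. Then $c_1=\pi$, and $\sqrt{2\pi}\le c_k\le\pi$ for all $k$.

**Theorem 1.1 (Main Result – Lower Bound).** *For every $\eta\in(0,1)$ there is a $C$ with the following property. Let $\varepsilon\le1$, $\varepsilon n\ge C$, $\delta\le n^{-3}$, $k\le n$, $d\ge\max\{2k,C\}$, and $\alpha,\gamma\in(0,1/C]$. Every $(\varepsilon,\delta)$-DP $(\alpha,\gamma,\eta)$-learner satisfies*

$$\alpha\ \ge\ (1-\eta)\,c_k\,\frac{\gamma\,(d-k)\sqrt k}{(e^\varepsilon-1)\,n}.$$

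### 1.2 Our Contributions: Matching Algorithms

For every $k$, the bound is attained up to an absolute constant.

**Theorem 1.2 (Main Result – General Case).** *There are absolute constants $C,c>0$ with the following property. Let $\varepsilon\le1$, $\delta\le1/2$, and $C(k+\ln(1/\delta)/\varepsilon)\le n\le d$. There is an $(\varepsilon,\delta)$-DP algorithm such that, for every $\Sigma$ with $\lambda_k>\lambda_{k+1}$, with probability at least $1-e^{-cn}$,*

$$\|\hat\Pi-\Pi\|\le C\,\frac{\gamma\,d\sqrt k}{\varepsilon n},\qquad\text{where }\gamma=\sqrt{\lambda_{k+1}/\lambda_k}.$$

*The algorithm is given neither $\gamma$ nor any bound on the eigenvalues.*

The approximate case therefore needs no more samples than the exact case, up to a constant. The admissible $\gamma$ exceeds that in (1) by a factor of order $\sqrt{k\varepsilon n\log(1/\delta)}$. Moreover, the order of the optimal error stays the same as $\delta$ falls from $n^{-3}$ to $e^{-\Theta(\varepsilon n)}$.

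For lines, the constant in Theorem 1.1 is attained as well.

**Theorem 1.3 (Main Result – Lines).** *Let $k=1$. For every $\eta\in(0,1)$ there is a $C$ with the following property. Let $\varepsilon\le1/C$, $\delta\le1/(3n)$, $n\ge C\ln(1/\delta)/\varepsilon$, and $d\ge d_0(\eta,n,\varepsilon,\delta)$. For every $\gamma\in(0,1)$ there is an $(\varepsilon,\delta)$-DP $(\alpha,\gamma,1-\eta)$-learner with*

$$\alpha=(1+\eta)\,\frac{\pi\gamma d}{\varepsilon n}.$$

Where Theorems 1.1 and 1.3 both apply, they give a sharp threshold at $\gamma=\varepsilon n\alpha/(\pi d)$. Across a window of relative width $O(\eta)$, the best worst-case success probability drops from $1-\eta$ to $\eta$.

These results concern sample size and accuracy only. The algorithm of Theorem 1.2 takes exponential time, whereas that of [SS21] is efficient. In Theorem 1.3, $d_0$ comes from a compactness argument and is not explicit. We do not prove that $c_k$ is optimal for $k\ge2$.

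### 1.3 Related Work

Peter, Tsfadia and Ullman [PTU24] prove lower bounds for the top singular vector of worst-case data near a line. Tsfadia [Tsf24] treats general $k$ without distributional assumptions. He identifies the power of $d$ needed in the empirical singular value gap, with upper and lower bounds that differ by powers of $k$.

For Gaussian data, Liu, Kong, Jain and Oh [LKJO22] obtain nearly optimal rates for $k=1$ when $n$ is at least of order $d$. Cai, Xia and Zha [CXZ24] determine the rates in the spiked covariance model up to logarithmic factors. See also [DS26] on $k$-PCA, and the rank-one lower bound in [LB26]. The order of magnitude in Theorem 1.1 should be credited to this line of work. Our contributions are the leading constant and the two matching algorithms.

An additive cost of $\log(1/\delta)/\varepsilon$ is known for several estimators based on the exponential mechanism [AAK21, BGSUZ21, LKO22, HKMN23].

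**Limitations of Prior Work.** The estimators just mentioned rely on volume comparisons that need at least as many samples as there are parameters. Here there are about $kd$ parameters and only $n\le d$ samples. Gaussian noise works with so few samples, but calibrating it costs a factor $\sqrt{\log(1/\delta)}$. To our knowledge, the subspace problem had not been solved up to constant factors in this regime, and its leading constant was not known for any $k$.

### 1.4 Our Techniques

The lower bound is a fingerprinting argument [BUV14, DSSUV15] in the form of a score attack [CWZ23]. An accurate output must correlate with the noise in the samples. To bound this correlation without losing a constant, we compare the dataset with two neighbours: one in which a point is resampled, and one in which its noise is negated.

For Theorem 1.2, we place a Gaussian density around the PCA estimate of every subsample containing 99% of the data. The pointwise maximum and minimum of these densities have total masses within a factor $e^{c\varepsilon n}$, regardless of the dimension. We interpolate between them and sample from the result. The interpolation is a max–min over subsets, related to the scalar privacy wrappers of [LRSS25]. Its truncation is protected by propose-test-release [DL09], as in [BGSUZ21].

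For Theorem 1.3, we sample a ball with weight exponential in the number of data points it contains [MT07]. Each point then tilts a Gaussian on a half-space, which is the extremal case of the lower bound. Similar tilts are optimal for local randomizers [AFT22]. The usual analysis of the exponential mechanism would lose a factor of two through the normalizing constant. We avoid this by keeping only points whose noise vectors appear pairwise orthogonal, so that adding one barely changes the normalizing constant. The filter is in the spirit of [TCKMS22]. We implement it by greedy matching, which is stable with no loss at all.

## 2 Notations, Definitions, and Background Results

### 2.1 Linear Algebra and Probability Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_j$ for the $j$-th largest singular value. The next two lemmata are standard; see, e.g., [Ver18, BLM13].

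**Lemma 2.1.**

1. If $f$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le b^2$ and $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2b^2/2}$.
2. For a standard Gaussian $k\times N$ matrix with $k\le N$, each of $s_k\ge\sqrt N-\sqrt k-t$ and $s_1\le\sqrt N+\sqrt k+t$ fails with probability at most $e^{-t^2/2}$.
3. A matrix with $n$ independent $\mathcal N(0,\Sigma)$ columns has expected operator norm at most $\sqrt{\operatorname{tr}\Sigma}+\sqrt{n\|\Sigma\|}$.

**Lemma 2.2 (Davis–Kahan).** If $A,A'$ are symmetric and $\lambda_k(A)>\lambda_{k+1}(A')$, then their top-$k$ projections differ by at most $\|A-A'\|/(\lambda_k(A)-\lambda_{k+1}(A'))$ in operator norm.

### 2.2 Privacy Preliminaries

Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. In that case $\mathbb E_Pf\le e^\varepsilon\mathbb E_Qf+\delta\sup f$ for every $f\ge0$. An algorithm is $(\varepsilon,\delta)$-DP if its output distributions on datasets differing in one point are $(\varepsilon,\delta)$-close.

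Privacy parameters add under composition. For this, the second stage need only be close on $X$ and $X'$ for those outputs of the first stage that are possible under one of them.

**Lemma 2.3 (Truncated Laplace [GDGK20]).** For $\varepsilon\le1$ and $\delta\le1/2$, a real function of sensitivity $\Delta$ can be released under $(\varepsilon,\delta)$-DP with noise that is always $O(\Delta\ln(1/\delta)/\varepsilon)$ in magnitude.

**Lemma 2.4 (Private Histograms [BNS16]).** Suppose that at least $C\ln(1/(\delta\beta))/\varepsilon$ items are placed in bins, and that 90% of them lie in some three bins. An $(\varepsilon,\delta)$-DP algorithm returns one of those three bins with probability at least $1-\beta$.

## 3 Lower Bound

We prove Theorem 1.1. Let $\omega\le0.1$ be sufficiently small in terms of $\eta$, and let $C$ be sufficiently large in terms of $\omega$. Set

$$D=d-k,\qquad N=kD,\qquad R=(1+\omega)^2\alpha\sqrt k,\qquad a=\frac R{\omega\sqrt N}.$$

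Draw $B\in\mathbb R^{D\times k}$ with independent $\mathcal N(0,a^2)$ entries. The samples are

$$X_i=(g_i,\ Bg_i+\gamma\xi_i),\qquad g_i\sim\mathcal N(0,I_k),\quad\xi_i\sim\mathcal N(0,I_D).$$

Let $A=\binom IB$, and let $\Gamma_B$ be the projection onto its range. Given $B$, the covariance is $\Sigma_B=AA^T+\gamma^2(I-\Gamma_0)$. It has $\lambda_k\ge1$ and $\lambda_{k+1}\le\gamma^2$, so the learner's guarantee applies.

Define $\hat B$ by $\hat\Pi=\Gamma_{\hat B}$, taking $\hat B=0$ if there is no such matrix. Put $\Delta=\hat B-B$. Let $\chi$ equal $1$ on $[0,R/(1+\omega)]$, equal $0$ on $[R,\infty)$, and be linear in between. Define

$$F=\chi(\|\Delta\|_F)\,\Delta,\qquad p=\mathbb E\chi(\|\Delta\|_F),\qquad Z_i=\xi_i^TFg_i,\qquad S=\sum_iZ_i.$$

Note that $\|F\|_F\le R$ and $\mathbb E\|F\|_F\le pR$.

### 3.1 Consequences of Accuracy

**Lemma 3.1.** $p\ge\eta/2$.

*Proof.* By Lemma 2.1, $\|B\|\le3a\sqrt D\le4\alpha/\omega$ except with probability $e^{-D/2}\le\eta/2$. Suppose that this holds and that the learner succeeds.

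The matrix $AA^T+\gamma^2(I-\Gamma_B)$ has top-$k$ projection $\Gamma_B$ and is within $\gamma^2\|B\|$ of $\Sigma_B$. Lemma 2.2 gives $\|\hat\Pi-\Gamma_B\|\le\alpha(1+8\gamma^2/\omega)$. Hence $\|\hat\Pi-\Gamma_0\|=O(\alpha/\omega)$, so $\hat\Pi=\Gamma_{\hat B}$ with $\|\hat B\|=O(\alpha/\omega)$.

The identity $B-\hat B=(-\hat B\ \ I)(\Gamma_B-\Gamma_{\hat B})A$ now gives

$$\|\Delta\|\le\sqrt{1+\|\hat B\|^2}\sqrt{1+\|B\|^2}\ \|\hat\Pi-\Gamma_B\|\le(1+\omega)\alpha.$$

Thus $\|\Delta\|_F\le R/(1+\omega)$, where $\chi=1$. ∎

**Lemma 3.2.** $\mathbb ES\ge\gamma N(p-2\omega)$ and $(\mathbb ES^2)^{1/2}\le R\sqrt{nk}+4\gamma N$.

*Proof.* Condition on the data and the output. The rows of $B$ are then independent Gaussians with precision matrix $H=\gamma^{-2}\sum_ig_ig_i^T+a^{-2}I$. Write $B=\bar B-EH^{-1/2}$, where $\bar B$ is the posterior mean and $E$ is a standard Gaussian matrix. The gradient of the log posterior density is

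$$W=\gamma^{-1}\sum_i\xi_ig_i^T-a^{-2}B=EH^{1/2}.$$

Therefore $S/\gamma=\langle F,W\rangle+a^{-2}\langle F,B\rangle$. The last term has $L^2$ norm at most $R\sqrt N/a=\omega N$.

The map $\Delta\mapsto F$ is Lipschitz with bounded support. Integration by parts gives

$$\mathbb E\langle F,W\rangle=\mathbb E\big[N\chi(\|\Delta\|_F)+\|\Delta\|_F\,\chi'(\|\Delta\|_F)\big]\ge Np-2/\omega.$$

Since $N\ge2/\omega^2$, the first claim follows.

For the second claim, let $M=(\hat B-\bar B)H^{1/2}$, which is fixed under the conditioning. Then $\Delta H^{1/2}=M+E$, so

$$\langle\Delta,W\rangle=\|M\|_F\,z+\|E\|_F^2,$$

where $z$ is conditionally standard normal and $|z|\le\|E\|_F$. Whenever $F\ne0$, we have $\|M\|_F\le R\|H\|^{1/2}+\|E\|_F$. Hence

$$|\langle F,W\rangle|\le R\|H\|^{1/2}|z|+2\|E\|_F^2.$$

Now use $\mathbb E\|H\|\le nk/\gamma^2+a^{-2}$, $\mathbb E\|E\|_F^4\le3N^2$, and $R/a=\omega\sqrt N$. ∎

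### 3.2 Consequences of Privacy

Let $T=6R\ln n$, and let $\bar Z_i$ be $Z_i$ clipped to $[-T,T]$.

**Lemma 3.3.** $\Pr[Z_i\ne\bar Z_i]\le10n^{-3}$ and $\mathbb E\bar Z_i\le(e^\varepsilon-1)pR/c_k+2\delta T$.

*Proof.* Run the learner with $X_i$ replaced by a fresh sample from $\mathcal N(0,\Sigma_B)$. Let $F'$ be the resulting version of $F$, and put $Z'=\xi_i^TF'g_i$. The matrix $F'$ has the law of $F$ and is independent of $(g_i,\xi_i)$. If its singular values are $s_j$, then

$$\mathbb E[e^{\pm Z'/(2R)}\mid F']=\prod_j\Big(1-\frac{s_j^2}{4R^2}\Big)^{-1/2}\le\sqrt{4/3}.$$

So $\Pr[|Z'|>T]\le3n^{-3}$, and privacy gives the first claim.

The function $\mathbb E(\sum_js_j^2g_{ij}^2)^{1/2}$ is concave and symmetric in $(s_j^2)_{j\le k}$. For a given sum $\sum_js_j^2$, it is therefore largest when all the $s_j$ are equal. Writing $Z_+$ and $Z_-$ for positive and negative parts, we obtain

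$$\mathbb EZ'_+=\frac{\mathbb E\|F'g_i\|}{\sqrt{2\pi}}\le\frac{\mathbb E\|F'\|_F}{c_k}\le\frac{pR}{c_k}.$$

By privacy, $\mathbb E(\bar Z_i)_+\le e^\varepsilon pR/c_k+\delta T$.

Next, compare the dataset with the neighbour in which $\xi_i$ is negated. Privacy and the symmetry of $\xi_i$ give $\mathbb E(\bar Z_i)_+\le e^\varepsilon\mathbb E(\bar Z_i)_-+\delta T$. Thus

$$\mathbb E\bar Z_i\le(1-e^{-\varepsilon})\,\mathbb E(\bar Z_i)_++\delta T\le(e^\varepsilon-1)pR/c_k+2\delta T.\qquad∎$$

*Proof of Theorem 1.1.* Some $Z_i$ is clipped with probability at most $10/n^2$. By Cauchy–Schwarz,

$$\mathbb ES\le\sum_i\mathbb E\bar Z_i+\frac{\sqrt{10}}n(\mathbb ES^2)^{1/2}+\frac{10}{n^2}\cdot nT.$$

Substitute Lemmata 3.2 and 3.3, and use $k\le n$ and $n\ge C$:

$$\gamma N\Big(p-2\omega-\frac{13}n\Big)\le\frac{n(e^\varepsilon-1)pR}{c_k}+6R.$$

Since $p\ge\eta/2$ and $\varepsilon n\ge C$, this yields

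$$R\ge\big(1-O(\omega/\eta)\big)\frac{c_k\gamma N}{(e^\varepsilon-1)n}.$$

The theorem follows from the definitions of $R$ and $N$. ∎

## 4 General Case

We prove Theorem 1.2. Constants in this section are absolute. Let

$$\mathcal T=\{T\subseteq[n]:|T|\ge0.99n\},\qquad m=\lfloor n/200\rfloor,\qquad\kappa=\varepsilon/4,\qquad\Lambda=600.$$

The entropy bound on binomial sums gives $|\mathcal T|\le e^{0.06n}$.

For $T\in\mathcal T$, let $\Pi_T$ project onto the top $k$ left singular vectors of $X_T$, and put $\rho_T=s_{k+1}(X_T)/s_k(X_T)$. For $j\in\mathbb Z$, let $\varphi_j$ be the density on $\mathbb R^{d\times d}$ with independent $\mathcal N(0,\sigma_j^2)$ entries. Here $\sigma_j=C_02^j\sqrt k/(\varepsilon\sqrt n)$ and $C_0$ is a large constant. On pairs $y=(j,Y)$, define

$$f(X_T;y)=\mathbf 1\{\rho_T\le2^j\le2\Lambda^2\rho_T\}\ \varphi_j(Y-\Pi_T).$$

There are two degenerate cases. If $s_k(X_T)=0$, set $f=0$. If $\rho_T=0$, let $f$ be the indicator of $(-\infty,\Pi_T)$, where the extra level $j=-\infty$ carries counting measure.

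For $0\le r\le m$, define

$$u_r(X;y)=\max_{|A|=n-r}\ \min_{T\in\mathcal T,\,T\subseteq A}f(X_T;y),\qquad q_X(y)=\max_{0\le r\le m}e^{-\kappa r}u_r(X;y).$$

Call $X$ *safe* if $\int q_X>0$ and $e^{-\kappa m}\int u_m(X;\cdot)\le(\delta/10)\int q_X$.

> **Algorithm 1.**
> 1. Compute the Hamming distance from $X$ to the unsafe datasets, capped at $n$. Release it by Lemma 2.3 with parameters $(\varepsilon/2,\delta/2)$. Let $L$ be the bound on the noise.
> 2. If the released value is at most $L+1$, return a fixed projection.
> 3. Otherwise, sample $(j,Y)$ with density proportional to $q_X$. Return a rank-$k$ projection nearest to $Y$ in operator norm.

### 4.1 Privacy

**Lemma 4.1.** Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof.* Let $X,X'$ be neighbours. From a set $A$, delete the changed index, or any index if the changed one is absent. This shows that

$$u_r(X;\cdot)\le u_{r+1}(X';\cdot)\qquad(r<m).\tag2$$

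Hence $q_X\le e^\kappa q_{X'}+e^{-\kappa m}u_m(X;\cdot)$, and the same holds with $X$ and $X'$ exchanged.

If Step 3 can be reached on either dataset, both are safe. Then $\int q_X\ge(1-\delta/10)e^{-\kappa}\int q_{X'}$. The normalized distributions therefore satisfy

$$P_X(E)\le\frac{e^{2\kappa}}{1-\delta/10}P_{X'}(E)+\frac\delta{10}\le e^{\varepsilon/2}P_{X'}(E)+\frac\delta2.$$

Composition with Step 1 completes the proof. ∎

### 4.2 Accuracy

Write $f^*=\max_{T\in\mathcal T}f(X_T;\cdot)$ and $f_*=\min_{T\in\mathcal T}f(X_T;\cdot)$.

**Lemma 4.2.** If $0<\int f^*\le e^{\kappa m/4}\int f_*$, then Step 3 is always reached, and its sampling density is at most $f^*/\int f_*$.

*Proof.* Let $X'$ be within distance $m/4$ of $X$. Iterating (2) gives $q_{X'}\ge e^{-\kappa m/4}f_*$. Every set of $n-m$ indices contains at least $0.99n$ on which $X$ and $X'$ agree, so $u_m(X';\cdot)\le f^*$. Therefore

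$$\frac{e^{-\kappa m}\int u_m(X';\cdot)}{\int q_{X'}}\le e^{-\kappa m/2}\le\frac\delta{10},$$

and $X'$ is safe. Since $m/4>2L+1$, the test passes. Finally, $f_*\le q_X\le f^*$. ∎

If $\lambda_{k+1}=0$, then almost surely every $f(X_T;\cdot)$ is the indicator of $(-\infty,\Pi)$, and the algorithm returns $\Pi$. Otherwise, put

$$\nu^2=\sum_{i>k}\lambda_i+n\lambda_{k+1},\qquad\rho=\frac\nu{\sqrt{n\lambda_k}}\le\gamma\sqrt{\frac{2d}n}.$$

We may assume $\rho\le1$, since otherwise the claimed error bound exceeds $1$.

**Lemma 4.3.** With probability $1-e^{-\Omega(n)}$, every $T\in\mathcal T$ satisfies $\rho/\Lambda\le\rho_T\le\Lambda\rho$ and $\|\Pi_T-\Pi\|\le\Lambda\rho$.

*Proof.* Let $A=\Pi X$ and $\Xi=(I-\Pi)X$. These matrices are independent. By Lemma 2.1, a union bound over $\mathcal T$, and $k\le n/100$, we may assume

$$\|\Xi\|\le3\nu,\qquad\tfrac13\sqrt{n\lambda_k}\le s_k(A_T)\le2\sqrt{n\lambda_k}\quad\text{for all }T.$$

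The last bound comes from the row corresponding to the $k$-th eigenvector.

Given $A$, the restriction of $\Xi_T$ to $\ker A_T$ is a matrix with at least $0.98n$ independent columns, each distributed as a column of $\Xi$. Except with probability $2e^{-n/8}$, it has the following two properties.

- Its row along the $(k+1)$-st eigenvector has norm at least $\sqrt{n\lambda_{k+1}}/3$.
- Its first column has norm at least $(\sum_{i>k}\lambda_i)^{1/2}-2\sqrt{n\lambda_{k+1}}$.

Together these make its operator norm at least $\nu/10$. After another union bound, each $T$ has a unit vector $w_0\in\ker A_T$ with $\|\Xi_Tw_0\|\ge\nu/10$.

Take a unit vector $w=w_1+tw_0$, with $w_1$ in the row space of $A_T$, and put $h=\|X_Tw\|$. Then $\|w_1\|\le h/s_k(A_T)\le3h/\nu$. Also $|t|\nu/10\le h+3\nu\|w_1\|\le10h$. Hence $h\ge\nu/103$. These vectors $w$ range over a space of dimension $k+1$, so

$$\nu/103\le s_{k+1}(X_T)\le3\nu,\qquad\tfrac13\sqrt{n\lambda_k}\le s_k(X_T)\le5\sqrt{n\lambda_k}.$$

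This bounds $\rho_T$. Finally, $\|\Pi_T-\Pi\|=\|(I-\Pi)\Pi_T\|\le\|\Xi_T\|/s_k(X_T)\le9\rho$. ∎

*Proof of Theorem 1.2.* Assume the event of Lemma 4.3. The function $f^*$ is supported on the levels with $\rho/\Lambda\le2^j\le2\Lambda^3\rho$, of which there are $J=O(1)$. At a level $j_*$ with $\Lambda\rho\le2^{j_*}\le2\Lambda\rho$, the indicator in $f(X_T;\cdot)$ equals $1$ for every $T$.

Fix one of the $J$ levels. Write $Y=\Pi+\sigma_jG$ and $h_T=(\Pi_T-\Pi)/\sigma_j$. Since $\Pi_T-\Pi$ has rank at most $2k$,

$$\|h_T\|_F\le b:=\frac{\sqrt2\Lambda^2\varepsilon\sqrt n}{C_0},\qquad\frac{\varphi_j(Y-\Pi_T)}{\varphi_j(Y-\Pi)}=e^{\langle G,h_T\rangle-\|h_T\|_F^2/2}.$$

For standard Gaussian $G$, the variable $\Psi=\max_T|\langle G,h_T\rangle|$ is $b$-Lipschitz. Its mean is at most $b\sqrt{2\ln(2|\mathcal T|)}\le b\sqrt n$. Jensen's inequality at level $j_*$ gives

$$\int f_*\ge e^{-b\sqrt n-b^2/2}.$$

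Lemma 2.1 gives $(\mathbb Ee^{2\Psi})^{1/2}\le e^{b\sqrt n+b^2}$. By Cauchy–Schwarz, for every measurable set $\mathcal E$ of matrices,

$$\frac{\int_{\{G\in\mathcal E\}}f^*}{\int f_*}\le Je^{2b\sqrt n+2b^2}\Pr[G\in\mathcal E]^{1/2}\le e^{\kappa m/4}\Pr[G\in\mathcal E]^{1/2}.$$

The probabilities here refer to standard Gaussian $G$. The last step holds because $C_0$ and $\varepsilon n$ are large.

Taking $\mathcal E$ to be the whole space verifies the hypothesis of Lemma 4.2. Now take $\mathcal E=\{\|G\|>4\sqrt d\}$, which has Gaussian probability at most $e^{-2d}$. Except with probability $e^{\kappa m/4-d}\le e^{-n/2}$, the output satisfies

$$\|\hat\Pi-\Pi\|\le2\|Y-\Pi\|\le8\sigma_j\sqrt d=O\Big(\frac{\rho\sqrt{kd}}{\varepsilon\sqrt n}\Big)=O\Big(\frac{\gamma d\sqrt k}{\varepsilon n}\Big).\qquad∎$$

## 5 The Optimal Constant for Lines

We prove Theorem 1.3 with $O(\eta)$ in place of $\eta$, for small $\eta$. Rescaling $\eta$ then gives the statement. We may assume $\gamma\le\varepsilon n/(\pi d)$, since the error never exceeds $1$. Thus $r:=\gamma\sqrt d\le n/\sqrt d$.

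Let $g$ be standard normal with distribution function $\Phi$. Put $\mu=\mathbb E|g|=\sqrt{2/\pi}$ and $\psi=2\Phi-1$. For $x>0$, the ratio $\psi(x)/x$ is decreasing, and

$$\mu x(1-x^2/6)\le\psi(x)\le\mu x,\qquad1-\psi(x)^2\le e^{-x^2/2}.\tag3$$

The last inequality holds because the square $[-x,x]^2$ contains the disc of radius $x$.

Choose $K\ge2$ with $\mathbb E[|g|\mathbf 1\{2/K\le|g|\le K/2\}]\ge(1-\eta)\mu$. Define $\kappa$, $\tau_0$ and $\theta\in(0,\eta)$ by

$$\kappa=\frac{(1-2\eta)\varepsilon}2,\qquad\tau_0=\frac\eta{8K},\qquad1-3\theta=\frac{\psi(\tau_0/K)}{\mu\tau_0/K}.$$

Below, $c'$ and $C'$ denote positive constants that depend only on $\eta$. The constant $C$ of the theorem is chosen after them.

A *marked point* is a pair $(z,b)\in\mathbb R^d\times[1/K,K]$. Two marked points are *$\zeta$-compatible* if

$$\big|\,\|z-z'\|^2-b^{-2}-b'^{-2}\,\big|\le\zeta.$$

A marked point $(z_i,b_i)$ *votes* on $(y,s)\in\mathbb R^d\times\mathbb R$. Its vote $v_i$ is $+1$ if $\|y-z_i\|^2-b_i^{-2}\le s$, and $-1$ otherwise. For a family $U$ of marked points, let $V_U=\sum_{i\in U}v_i$ and $\beta(U)=\sum_{i\in U}b_i$. Given $\sigma>0$, define the measures

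$$dQ=\frac{e^{-s/(2\sigma^2)}}{2\sigma(2\pi\sigma^2)^{d/2}}\,dy\,ds,\qquad dQ_U=e^{\kappa V_U}\mathbf 1\{V_U\ge1\}\,dQ.$$

For nonempty $U$, the measure $Q_U$ has finite positive mass. Let $P_U$ be its normalization. The tolerance $\zeta>0$ is fixed in Lemma 5.2.

> **Algorithm 2.**
> 1. Split the first $\lceil\eta n\rceil$ points into batches of size $O(\eta^{-2})$. For each batch, bin the logarithm of the average of $\|x\|^2$, using width $\eta/20$. Select a bin by Lemma 2.4, and let $\ln\hat\lambda$ be its right endpoint plus $\eta/20$. Divide all other points by $\sqrt{\hat\lambda}$.
> 2. Split the next $\lceil\eta n\rceil$ points into pairs. Bin the values
> $$\frac{\|x\|^2\|x'\|^2-\langle x,x'\rangle^2}{\|x\|^2+\|x'\|^2}$$
> using width $r^2d^{-1/4}$. Select a bin by Lemma 2.4, and let $\hat t\ge0$ be a point in it. Add independent $\mathcal N(0,(r^2-\hat t)_+I/d)$ noise to each remaining point.
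> 3. Draw $w\sim\mathcal N(0,I_d)$. For each remaining $x_i$ with $b_i:=\|x_i\|\in[1/K,K]$, form the marked point $(z_i,b_i)$, where $z_i=\operatorname{sign}\langle w,x_i\rangle\,x_i/(rb_i)$.
> 4. Join two marked points if they are not $\zeta$-compatible. Build a matching greedily, scanning the edges in lexicographic order of their indices. Let $U$ be the family of unmatched points.
> 5. Release $\tilde\beta\approx\beta(U)$ by Lemma 2.3, with sensitivity $2K$ and parameters $(\eta\varepsilon,\delta/2)$. If $\tilde\beta<n/2$, return a fixed projection.
> 6. Set $1/\sigma=(1-\theta)\kappa\mu\tilde\beta$. Sample $(y,s)\sim P_U$ and return the projection onto $y$.

In Steps 1 and 2, an undefined statistic is replaced by $0$.

### 5.1 Privacy

The first lemma is the familiar alternating-path property of greedy matching.

**Lemma 5.1.** The unmatched vertices form an independent set. Deleting one vertex from the graph changes this set by exactly one element.

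*Proof.* Independence follows because the matching is maximal.

Run the two scans in parallel, treating the deleted vertex as already matched in one of them. Initially the sets of free vertices differ in a single vertex $u$. An edge avoiding $u$ is treated identically in both runs. An edge $\{u,u'\}$ is skipped in both if $u'$ is matched. Otherwise it is taken only in the run where $u$ is free, after which the two sets differ only in $u'$. ∎

The next lemma shows that adding a compatible point costs about $\kappa$, where the usual analysis gives $2\kappa$.

**Lemma 5.2.** There is a $\zeta=\zeta(\eta,n,\varepsilon,\delta)\in(0,1]$ such that the following holds for all $d>n$. Let $U'=U\cup\{(z_0,b_0)\}$ consist of at most $n$ pairwise $\zeta$-compatible points. Suppose that $\beta:=\beta(U)\ge n/3$ and that $1/\sigma=(1-t)\kappa\mu\beta$ for some $t\in[\theta/2,2\theta]$. Then $P_U$ and $P_{U'}$ are $((1+\eta)\kappa,\delta/8)$-close.

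*Proof.* Write $V=V_U$. Let $Z$ and $Z'$ be the masses of $Q_U$ and $Q_{U'}$, and let $D=Q(V\in\{0,1\})$.

Consider the densities of $Q_U$ and $Q_{U'}$ with respect to $Q$. On $\{V\ge2\}$ they differ by a factor $e^{\pm\kappa}$. On $\{V\le-1\}$ both vanish. On $\{V\in\{0,1\}\}$ both lie in $[0,2]$. It therefore suffices to prove

$$D/Z\le\delta/40\qquad\text{and}\qquad|\ln(Z'/Z)|\le\eta\kappa.\tag4$$

We first prove (4) for $\zeta=0$, with both right-hand sides halved.

*Change of variables.* When $\zeta=0$, a rigid motion takes each $z_i$ to $e_i/b_i$, where the $e_i$ are distinct coordinate vectors. Substitute $y=\sigma G$ and $s=\|y\|^2-2\sigma\tau$. Then $Q$ becomes the product of the standard Gaussian law of $G$ and the measure $e^{\tau/\sigma}d\tau$. Also, $v_i=1$ exactly when $G_i\ge b_i\tau$. For fixed $\tau$, the votes are therefore independent, with means $-\psi(b_i\tau)$. Expectations below are taken for fixed $\tau$.

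*The total mass is large.* Let $\tau=-x$ with $\sqrt\theta/(2K)\le x\le\sqrt\theta/K$. By (3), $\mathbb EV\ge(1-\theta/4)\mu\beta x$. Jensen's inequality gives

$$e^{\tau/\sigma}\,\mathbb E[e^{\kappa V}\mathbf 1\{V\ge1\}]\ge e^{-x/\sigma}(e^{\kappa\mathbb EV}-1)\ge e^{\theta\kappa\mu\beta x/4}-1.$$

Integrating, and using that $\kappa n$ is large, we get $Z\ge e^{c'\kappa n}$.

*Little mass lies outside $[-\tau_0,0]$.* Let $\Omega$ be the $Q$-integral of $e^{\kappa V}\mathbf 1\{V\ge0\}$ over $\tau\notin[-\tau_0,0]$.

For $\tau=-x\le-\tau_0$, the definition of $\theta$ gives $\mathbb EV\le(1-3\theta)\mu\beta x$. By Hoeffding's lemma,

$$e^{\tau/\sigma}\,\mathbb Ee^{\kappa V}\le e^{-\theta\kappa\mu\beta x+\kappa^2n/2}.$$

For $\tau>0$, the Chernoff bound and (3) give

$$\Pr[V\ge0]\le(1-\psi(\tau/K)^2)^{|U|/2}\le e^{-|U|\tau^2/(4K^2)}.$$

Here also $\mathbb Ee^{2\kappa V}\le e^{2\kappa^2n}$, $|U|\ge n/(3K)$ and $1/\sigma\le\kappa Kn$. By Cauchy–Schwarz,

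$$e^{\tau/\sigma}\,\mathbb E[e^{\kappa V}\mathbf 1\{V\ge0\}]\le\exp\Big(\kappa Kn\tau+\kappa^2n-\frac{n\tau^2}{24K^3}\Big).$$

Integrating the two bounds yields $\Omega\le C'e^{C'\kappa^2n}$. Moreover, $D\le\tau_0+\Omega$. Since $\kappa\le1/C$, $\varepsilon n\ge C\ln(1/\delta)$ and $\delta\le1/n\le\varepsilon$, we conclude that

$$\frac{\Omega+2D}Z\le C'e^{-c'\kappa n/2}\le\frac{\min\{\delta,\eta\kappa\}}{100}.\tag5$$

*The new vote is nearly unbiased.* We have $|Z'-\int e^{\kappa v_0}dQ_U|\le2D$. Given $\tau$, the vote $v_0$ is independent of the others. For $\tau\in[-\tau_0,0]$, its mean is at most $K\tau_0=\eta/8$ in absolute value. On this interval, therefore, $|\mathbb Ee^{\kappa v_0}-1|\le\kappa^2+\eta\kappa/7$. Hence

$$|Z'/Z-1|\le\kappa^2+\eta\kappa/7+(\Omega+2D)/Z\le\eta\kappa/4.$$

Together with (5), this proves the halved form of (4).

*Positive $\zeta$.* For any configuration with $\zeta\le1$, move $z_0$ to the origin and rotate all the points into the first $n$ coordinates. Under the same substitution, $v_i=1$ exactly when

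$$\tau\le\langle G,z_i\rangle+\frac{b_i^{-2}-\|z_i\|^2}{2\sigma}.\tag6$$

Thus $Z$, $Z'$ and $D$ are integrals over $(G_1,\dots,G_n,\tau)$ and do not depend on $d$. The parameters $(z_i,b_i,\sigma)$ range over a compact set. The integrands are bounded by $e^{\kappa n}$ and vanish unless some vote is $+1$. That requires $\tau\le M(1+\|(G_1,\dots,G_n)\|)$, for an $M$ that is uniform over the compact set.

By dominated convergence, $Z$, $Z'$ and $D$ are continuous in the parameters. The inequalities (4) are strict at $\zeta=0$, so by compactness they hold for some $\zeta>0$. ∎

**Lemma 5.3.** Algorithm 2 is $(\varepsilon,\delta)$-DP.

*Proof.* A point used in Step 1 or Step 2 affects the output only through one private histogram.

Suppose instead that one of the remaining points changes. Fix $\hat\lambda$, $\hat t$, $w$ and the added noise. Let $U_1,U_2$ be the unmatched families on the two datasets, and let $U_0$ be the unmatched family when the changed point is deleted. By Lemma 5.1, each family is pairwise compatible, and each of $U_1,U_2$ differs from $U_0$ by at most one point. Hence $\beta(U)$ has sensitivity $2K$, and Step 5 is $(\eta\varepsilon,\delta/2)$-DP.

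Any possible value $\tilde\beta\ge n/2$ is within $\theta n/20$ of all three numbers $\beta(U_j)$. So Lemma 5.2 applies between $U_0$ and each of $U_1,U_2$. It follows that $P_{U_1}$ and $P_{U_2}$ are $(2(1+\eta)\kappa,\delta/2)$-close. Since $2(1+\eta)\kappa\le(1-\eta)\varepsilon$, composition completes the proof. ∎

### 5.2 Accuracy

*Proof of Theorem 1.3.* Fix $\eta,n,\varepsilon,\delta$ and let $d\to\infty$. Asymptotic statements about random quantities hold in probability, uniformly over $\Sigma$ and $\gamma$.

Let $v$ be the top unit eigenvector, and write $x_i=a_iv+\xi_i$ with $\xi_i\perp v$. Put $t_\perp=\sum_{j\ge2}\lambda_j\le r^2\lambda_1$. Each $\langle\xi_i,\xi_j\rangle$ has variance at most $2d\gamma^4\lambda_1^2$, so

$$\langle\xi_i,\xi_j\rangle=t_\perp\mathbf 1\{i=j\}+O(r^2\lambda_1/\sqrt d).\tag7$$

*Steps 1 and 2.* Each batch average is within a factor $e^{\pm\eta/20}$ of $\lambda_1$ with probability at least $0.95$. By Lemma 2.4, $\lambda_1\le\hat\lambda\le(1+\eta)\lambda_1$ with probability $1-O(\eta)$. After rescaling, $\lambda_1\in[1-\eta,1]$ and $t_\perp\le r^2$.

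By (7), every statistic in Step 2 equals $t_\perp+O(r^2/\sqrt d)$. Hence $\hat t=t_\perp+o(r^2)$ with probability $1-O(\eta)$. After the noise is added, the remaining points have the form $a_iv+\xi_i$ with $\xi_i\perp v$. The $a_i$ are independent centred Gaussians with variance in $[1-\eta,1+o(1)]$, and

$$\langle\xi_i,\xi_j\rangle=r^2(\mathbf 1\{i=j\}+o(1)).$$

*Steps 3 and 4.* Orient $v$ so that $\langle w,v\rangle>0$. Since $\langle w,\xi_i\rangle=o(1)$, with probability tending to one we have $\operatorname{sign}\langle w,x_i\rangle=\operatorname{sign}a_i$ for every marked point. Also $|a_i|/b_i=1-O(r^2)$. Therefore

$$z_i=\frac vr\pm\frac{\xi_i}{rb_i}+o(1),\qquad\|z_i-z_j\|^2=b_i^{-2}+b_j^{-2}+o(1)\quad(i\ne j).$$

The tolerance $\zeta$ does not depend on $d$. So with probability tending to one the graph has no edges, and $U$ contains every marked point.

*Step 5.* By the choice of $K$ and Hoeffding's inequality, $\tilde\beta\ge(1-O(\eta))\mu n>n/2$ with probability $1-O(\eta)$. On this event,

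$$\sigma\le(1+O(\eta))\frac2{\varepsilon\mu^2n}=(1+O(\eta))\frac\pi{\varepsilon n}.$$

*Step 6.* Use the coordinates of (6), with a point of $U$ as the origin. Under $P_U$, the last $d-n$ coordinates of $G$ are independent standard normals. The first $n$ coordinates are bounded in probability, uniformly in $d$. This follows from the domination in the proof of Lemma 5.2, since the mass of $Q_U$ is bounded below on the compact parameter set.

The origin is within $K+o(1)$ of $v/r$, and $\sigma$ is bounded below independently of $d$. Hence $\|y-v/r\|\le(1+o(1))\sigma\sqrt d$. For rank-one projections, $\|\hat\Pi-\Pi\|$ is the distance from $v$ to the output line. So, with probability $1-O(\eta)$,

$$\|\hat\Pi-\Pi\|\le\|ry-v\|\le(1+o(1))\,\gamma d\sigma\le(1+O(\eta))\frac{\pi\gamma d}{\varepsilon n}.$$

Privacy was shown in Lemma 5.3. ∎
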